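\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Cov}{Cov}

\title{Minimax Estimation of High-dimensional Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately the node and edge parameters of an Ising model
with $p$ nodes and $s$ edges can be estimated from $n$ observations.
Kolar and Xing obtained squared $\ell_2$ error of order
$(p+s)\log p/n$, for a surrogate parameter and under a strong convexity
assumption. We estimate the true parameter in polynomial time, assuming
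only that the local fields are bounded, and prove matching lower bounds.
On graphs of bounded degree the minimax rate is $(p+s\log p)/n$. Without
a degree bound the node parameters change the rate polynomially. For
example, it is $s\sqrt{p\log p}/n$ when $n\ge p\log^3p$ and
$\sqrt{p\log p}\le s\le p^{3/2-\epsilon}$. A logarithmic gap remains
when $n$ is close to $p$ and the degrees are large. We also give upper
and lower bounds for the log-determinant surrogate parameter, with no
convexity assumption.
\end{abstract}

\section{Introduction}

The Ising model describes a binary random vector $X=(X_1,\ldots,X_p)$
through a graph that carries one parameter on each node and one on each
edge. The edge parameters determine the conditional independences. To
predict one variable from the others, or to do any other inference with
a fitted model, the node parameters are needed too. Our task is to
estimate the whole parameter vector in $\ell_2$ from $n$ independent
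observations, when the graph is unknown and has at most $s$ edges.

For Gaussian data, Rothman et al.~\cite{rothman} showed that the
$\ell_1$ penalized likelihood has squared error of order
$(p+s)\log p/n$. Kolar and Xing \cite{kx} carried this rate over to
binary data. They replace the log-partition function by a surrogate,
such as the log-determinant relaxation \cite{wj,banerjee}, assume that
the surrogate is strongly convex, and measure the distance to the best
surrogate parameter. Negahban et al.~\cite{negahban} gave a general
theory of such bounds under restricted strong convexity. For the true
parameter, most work uses one regression per node
\cite{ravikumar,vuffray,klivans,wu}. These methods now recover the edge
parameters at any temperature, provided the local fields are bounded.
Dagan et al.~\cite{dagan} and Daskalakis et al.~\cite{dky} bound the
Frobenius error of the interaction matrix, and \cite{dagan} covers
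sparse matrices in zero field. We know of no earlier result that
determines the rate for the full parameter vector.

In this paper we find that rate. For a degree $k\ge1$, put
\begin{equation}\label{eq:rate}
\ell(k)=\log\Big(1+\frac{p\log p}{k^2}\Big),\qquad
\phi(k)=\min\{n,\,k^2\ell(k)\},\qquad
\psi=\frac1n\Big(p+s\max_{1\le k\le d}\frac{\phi(k)}{k}\Big),
\end{equation}
where $d$ bounds the degrees. Theorem~\ref{thm:main} shows, in the range
stated there, that $\psi$ is the minimax squared error for the true
parameter. It is attained in polynomial time without knowledge of $s$ or
$d$. For bounded degrees, this removes the surrogate bias, the convexity
assumption and the logarithm multiplying $p$ from the result of
\cite{kx}. For general graphs it shows that no estimator attains the
order $(p+s)\log p/n$. The reason is that a node parameter depends on a
sum of edge parameters, and many edges that are too weak to be detected
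can have a large sum. Theorem~\ref{thm:sur} establishes the same effect
for the surrogate parameter of \cite{kx}.

Our method is closest to work on linear functionals of sparse vectors.
The function $k^2\ell(k)$ is the adaptive rate found by Collier et
al.~\cite{cctv}, following \cite{cct}, for the sum of a sparse Gaussian
mean. Cai and Guo \cite{caiguo} found the order $k^2\log p/n$ for dense
functionals in Gaussian regression, with $k$ polynomially smaller than
$\sqrt p$. Standard lasso arguments give that order at each node of an
Ising model. Summed over the nodes, it can exceed $\psi$ by a factor
$\sqrt{n/p}$. To reach $\psi$ we combine bias correction by balancing
weights \cite{jm,athey}, its reweighted logistic form \cite{guo}, and
Lepski's method \cite{lepski}. The difficulty is that at low temperature
the covariance of $X$ can have eigenvalues of order $p$, and linear
functions of $X$ can have heavy tails relative to their variance. We
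overcome it by showing that uniformly bounded weights always exist.

\section{Preliminaries}

This section fixes the model class and recalls the surrogate parameter.
It also gives two facts about Ising models, one for the upper bound and
one for the lower bound.

\textbf{Ising models. } On $\{-1,1\}^p$, $p\ge3$, let
$\Prob_\theta(x)\propto\exp(\sum_v\theta_vx_v+\sum_{u<v}\theta_{uv}x_ux_v)$,
with $\theta_{vu}=\theta_{uv}$. The local field at $v$ is
$F_v=\theta_v+\sum_{u\ne v}\theta_{uv}X_u$, and
$\E[X_v\mid X_{-v}]=\tanh F_v$. We write $\mu=\E X$ and
$\norm{\theta}_2^2=\sum_v\theta_v^2+\sum_{u<v}\theta_{uv}^2$.
Fix any $w>0$. The class $\Theta(s,d)$ consists of the parameters whose
graph has at most $s$ edges and degrees at most $d$, and which satisfy
\[
|\theta_v|+\sum_{u\ne v}|\theta_{uv}|\le w\quad\text{for all }v .
\]
We take integers $1\le d\le\min\{s,p-1\}$ and $s\le pd/2$. The choice
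$d=\min\{s,p-1\}$ leaves the degrees unrestricted. We also fix
$\epsilon\in(0,1)$. The constants $c,C$, and those implicit in
$\lesssim$ and $\asymp$, depend only on $w$ and $\epsilon$. Tuning
constants depend only on $w$.

\textbf{Surrogate parameter. } Kolar and Xing replace the log-partition
function by $B(\theta)=\sup_\eta\{\langle\theta,\eta\rangle-B^*(\eta)\}$,
where $\eta$ ranges over a compact outer bound on the marginal polytope.
Their theorem states that if $B$ is strongly convex, the $\ell_1$
penalized surrogate likelihood estimate is within
$\mathcal O_P(\sqrt{(p+s)\log p/n})$ of $\bar\theta=\nabla B^*(\eta^*)$.
Here $\eta^*$ is the true vector of first and second moments, and $s$
counts the nonzero entries of $\bar\theta$. A function $B$ of this form
is Lipschitz, so the assumption can hold only locally. For the
log-determinant relaxation, $B^*=-\frac12\log\det(\Cov X+I/3)$ up to a
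constant. Differentiating in the moments gives
\begin{equation}\label{eq:sur}
\bar\theta_{uv}=-K_{uv},\qquad \bar\theta_v=(K\mu)_v,\qquad
K=W^{-1},\quad W=\Cov X+I/3 .
\end{equation}
We use \eqref{eq:sur} as the definition of $\bar\theta$ for every
distribution on $\{-1,1\}^p$.

\textbf{Affine functions. } For $f(x)=b_0+\langle b,x\rangle$ write
$\nabla f=b$ and $|f|_1=|b_0|+\norm b_1$. Since
$b_0=\E f-\langle b,\mu\rangle$,
\begin{equation}\label{eq:icpt}
|f|_1\le \E|f|+2\norm{\nabla f}_1 .
\end{equation}
For any function $G$ on the cube, $\partial_uG$ is half the difference
between its values at $x_u=1$ and $x_u=-1$. The next lemma is an $L^1$
form of the variance bound in \cite{dagan}. Its proof uses conditionally
centered sums, as in \cite{chatterjee}.

\begin{lem}\label{lem:l1}
Let $\theta\in\Theta(s,d)$ and $C_1=12(1+w)\cosh^4w$. Every affine $f$
satisfies $\norm{\nabla f}_2\le C_1\E|f|$.
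\end{lem}

\begin{proof}
Assume that $b=\nabla f$ is a unit vector. Let $r_u=X_u-\tanh F_u$ and
$S=\sum_ub_ur_u$. Conditioning on $X_{-u}$ gives
$\E[r_uG]=\E[\sech^2(F_u)\,\partial_uG]$ for every $G$. Since
$|\partial_uS|\le|b_u|+\sum_{v\ne u}|b_v||\theta_{uv}|$, taking $G=S$
gives $\E S^2\le1+w$.

Now let $G$ be $f$ clipped to $[-3,3]$. Then $b_u\partial_uG\ge0$
everywhere, and $b_u\partial_uG=b_u^2$ where $|f|\le1$. Also
$G^2\le3|f|$. Hence
\[
\sech^2(w)\,\Prob(|f|\le1)\le\E[SG]\le\sqrt{3(1+w)\E|f|}.
\]
Either $\E|f|\ge1/2$ or $\Prob(|f|\le1)\ge1/2$, and in both cases
$\E|f|\ge1/C_1$.
\end{proof}

\textbf{Weak dependence. } We use F\"ollmer's covariance estimate
\cite{follmer} in the following form. Suppose that the matrix
$D=(|\theta_{uv}|)$, with zero diagonal, has row sums at most $1/2$, and
let $\Gamma=\sum_{t\ge0}D^t$. Then, for any node parameters and any
functions $G,G'$,
\begin{equation}\label{eq:follmer}
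|\Cov(G,G')|\le4\sum_{u,v}\Gamma_{uv}
\norm{\partial_uG}_\infty\norm{\partial_vG'}_\infty .
\end{equation}
The matrix $\Gamma$ is symmetric and nonnegative, with row sums at most
$2$.

\section{Parameter estimation}\label{sec:est}

In this section we construct the estimator. Let $\theta^*\in\Theta(s,d)$
be the true parameter and fix a node $v$. Write $k$ for its degree,
$F=F_v$ for its local field and $J=\nabla F=(\theta^*_{uv})_{u\ne v}$.
Affine functions in this section are functions of $X_{-v}$.

The construction starts from the identity
$\theta^*_v=\E F-\sum_u\mu_uJ_u$. If we estimate $q$ terms of the sum
and drop the rest, we incur a variance of order $q/n$ and a bias from
the dropped neighbors. We therefore rank the candidate neighbors,
estimate the sum over the first $q$ of them, and choose $q$ from the
data.

Split the sample into three parts of size $\lfloor n/3\rfloor$, and let
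$P_1,P_2,P_3$ denote the averages over them. (For $n<3$ we return $0$,
whose squared error is at most $pw^2$.) Let
$\lambda=C_\lambda\sqrt{\log p/n}$. The first part gives a pilot
estimate by penalized logistic regression:
\begin{equation}\label{eq:pilot}
\tilde F\in\arg\min_{|f|_1\le w}\;
P_1[\log\cosh f-X_vf]+\lambda\norm{\nabla f}_1 .
\end{equation}

The other two parts correct its bias. Put
$Z=\cosh^2(\tilde F)(X_v-\tanh\tilde F)$. Given $j\in\{2,3\}$ and
$\omega\in\mathbb R^{p-1}$, choose one weight $a_i$ for each observation
in part $j$ by solving the linear program
\begin{equation}\label{eq:lp}
\min_{\norm a_\infty\le C_1\norm\omega_2}\;
\max\Big\{|P_ja|,\ \max_{u\ne v}|P_j[aX_u]-\omega_u|\Big\},
\end{equation}
and set $T_j(\omega)=\langle\omega,\nabla\tilde F\rangle+P_j[aZ]$. Ties
are broken by a fixed rule, so the weights depend only on $\omega$ and
on the values of $X_{-v}$ in part $j$.

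\begin{algorithm}[t]
\caption{Estimating the parameters at node $v$}\label{alg}
\begin{algorithmic}[1]
\STATE Compute $\tilde F$ from \eqref{eq:pilot}.
\STATE $\hat J^{(v)}\leftarrow\nabla\tilde F$ if
  $\norm{\nabla\tilde F}_1>C_3\lambda$, and $\hat J^{(v)}\leftarrow0$
  otherwise.
\STATE $Y_u\leftarrow T_2(e_u)$ for $u\ne v$, where $e_u$ is the
  coordinate vector.
\STATE $H_0\leftarrow\artanh$ of $P_3X_v$ clipped to
  $[-\tanh w,\tanh w]$.
\FOR{$q=1,\ldots,p-1$}
\STATE $A_q\leftarrow$ the first $q$ nodes in decreasing order of
  $|Y_u|$.
\STATE $H_q\leftarrow P_3[\tilde F+Z]-T_3(\omega)$, where
  $\omega_u=(P_3X_u)\mathbf 1\{u\in A_q\}$.
\ENDFOR
\STATE $\hat q\leftarrow\min\{q\ge0:|H_q-H_{q'}|\le4\rho_{q'}
  \text{ for all }q'\ge q\}$, where $\rho_q=C_2\lambda\sqrt{q+1}$.
\STATE $\hat\theta^n_v\leftarrow H_{\hat q}$ clipped to $[-w,w]$.
\end{algorithmic}
\end{algorithm}

We run Algorithm~\ref{alg} at every node and put
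$\hat\theta^n_{uv}=(\hat J^{(v)}_u+\hat J^{(u)}_v)/2$. The constant
$C_\lambda$ is chosen sufficiently large, and then so are $C_2$ and
$C_3$. Each node requires one convex program and $\mathcal O(p)$ linear
programs, so the running time is polynomial.

We first analyze the pilot. Let $\Delta=F-\tilde F$ and $Q=\E\Delta^2$.
Let $\zeta$ be the largest of the quantities
\[
|(P_j-\E)X_u|,\qquad |(P_j-\E)X_uX_{u'}|,\qquad
|P_1[(X_v-\tanh F)f]|,\qquad \big|(P_j-\E)|f|\big|
\]
over $j\le3$, all nodes $u,u'$ and all affine $f$ with $|f|_1\le1$.

\begin{lem}\label{lem:pilot}
There are an event $\mathcal E$ and a random variable
$\tau\ge\max\{\lambda,\zeta\}$, equal to $\lambda$ on $\mathcal E$, such
that $\Prob(\mathcal E^c)\le p^{-20}$, $\E\tau^4\lesssim\lambda^4$,
$\E[\tau^2\mathbf 1_{\mathcal E^c}]\lesssim1/n$, and
\[
|\Delta|_1\lesssim\min\{1,(k+1)\tau\},\qquad
Q\lesssim\kappa:=\tau\min\{1,(k+1)\tau\}.
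\]
\end{lem}

\begin{proof}
For $t\ge0$ we have
$\Prob(\zeta>C(\sqrt{\log p}+t)/\sqrt n)\le Ce^{-t^2}$. For the first
three quantities this is Hoeffding's inequality with a union bound over
monomials. For the fourth, symmetrization and contraction bound the
expected supremum by $C\sqrt{\log p/n}$, and the bounded differences
inequality gives the tail (see \cite{blm}).

Put $C_0=1+w$ and $\mathcal E=\{4C_0\zeta\le\lambda\}$, and let
$\tau=4C_0p\zeta$ outside $\mathcal E$. For large $C_\lambda$ we have
$\Prob(\mathcal E^c)\le p^{-20}$. The two moment bounds then follow from
the Cauchy--Schwarz inequality.

The second derivative of $\log\cosh$ is at least $\sech^2w$ on $[-w,w]$.
Moreover $P_1\Delta^2\ge Q-\zeta|\Delta|_1^2$ and $|\Delta|_1\le2w$.
Comparing the objective \eqref{eq:pilot} at $\tilde F$ and at $F$
therefore gives
\begin{equation}\label{eq:basic}
cQ\le C_0\zeta|\Delta|_1+
\lambda\big(\norm{\nabla F}_1-\norm{\nabla\tilde F}_1\big).
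\end{equation}
The bracket is at most
$2\sqrt k\norm{\nabla\Delta}_2-\norm{\nabla\Delta}_1$, and
$\norm{\nabla\Delta}_2\le C_1\sqrt Q$ by Lemma~\ref{lem:l1}. On
$\mathcal E$, inequality \eqref{eq:icpt} now yields
\[
cQ+\tfrac\lambda2\norm{\nabla\Delta}_1\lesssim\lambda\sqrt{(k+1)Q}.
\]
Thus $Q\lesssim(k+1)\lambda^2$ and $|\Delta|_1\lesssim(k+1)\lambda$ on
$\mathcal E$.

On the whole sample space, \eqref{eq:basic} gives
$Q\lesssim(\lambda+\zeta)|\Delta|_1$, while \eqref{eq:icpt} and
Lemma~\ref{lem:l1} give $|\Delta|_1^2\lesssim pQ$. Outside $\mathcal E$
it follows that $|\Delta|_1\lesssim p\zeta\lesssim\tau$. This proves the
bound on $|\Delta|_1$, and $Q\lesssim\tau|\Delta|_1$ proves the bound on
$Q$.
\end{proof}

Solving \eqref{eq:pilot} only to accuracy $1/n$ adds $1/n$ to the right
side of \eqref{eq:basic}, which changes only the constants.

We call a random variable $\xi$ a \emph{noise term} if
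$\E\exp(cn\xi^2)\le2$. The next lemma shows that the correction step has
error proportional to $\norm\omega_2$, however dense $\omega$ is.

\begin{lem}\label{lem:debias}
Let $j\in\{2,3\}$, and let $\omega$ be determined by the earlier parts
and the values of $X_{-v}$ in part $j$. There are noise terms $\xi,\xi'$
such that
\[
|T_j(\omega)-\langle\omega,J\rangle|\le\norm\omega_2(C\kappa+|\xi|),
\qquad
|P_j[\tilde F+Z]-P_jF|\le C\kappa+|\xi'| .
\]
\end{lem}

\begin{proof}
By Lemma~\ref{lem:l1} and the definition of $\zeta$, every affine $f$
satisfies
\[
|\langle\omega,\nabla f\rangle|\le
C_1\norm\omega_2\,P_j|f|+C_1\norm\omega_2\,\zeta|f|_1 .
\]
Map $f$ to the pair formed by its values on part $j$ and its
coefficients. The right side is a seminorm on the space of all such
pairs of vectors. By the Hahn--Banach theorem, the functional
$\langle\omega,\nabla f\rangle$ extends to that space with the same
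bound. The first component of the extension is a vector $a$ with
$\norm a_\infty\le C_1\norm\omega_2$ and
\begin{equation}\label{eq:balance}
|P_j[af]-\langle\omega,\nabla f\rangle|\le C_1\norm\omega_2\,\zeta|f|_1
\quad\text{for all affine }f .
\end{equation}
The objective in \eqref{eq:lp} is the supremum of the left side over
$|f|_1\le1$. Hence the weights we compute also satisfy
\eqref{eq:balance}.

By Taylor's theorem, $Z=\Delta+R+U$, where $|R|\le C\Delta^2$ and
$U=\cosh^2(\tilde F)(X_v-\tanh F)$. Therefore
\[
T_j(\omega)-\langle\omega,J\rangle=
\big(P_j[a\Delta]-\langle\omega,\nabla\Delta\rangle\big)
+P_j[aR]+P_j[aU].
\]
Lemma~\ref{lem:pilot} gives $\zeta|\Delta|_1\lesssim\kappa$ and
$P_j\Delta^2\le Q+\zeta|\Delta|_1^2\lesssim\kappa$. So the first two
terms are at most $C\norm\omega_2\kappa$ in absolute value. Condition on
the earlier parts and on the values of $X_{-v}$ in part $j$. The weights
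are then fixed, and the values of $U$ are independent, centered and
bounded. By Hoeffding's inequality, $P_j[aU]$ is $\norm\omega_2$ times a
noise term. The second claim follows in the same way from
$P_j[\tilde F+Z]-P_jF=P_jR+P_jU$.
\end{proof}

\section{Asymptotic analysis}

We now determine the rate of convergence. All bounds hold for finite
samples, so $p$, $s$ and $d$ may grow with $n$. There are two questions:
how close is $\hat\theta^n$ to the true parameter, and can any other
estimator come closer? After answering both we return to the surrogate
parameter.

We need some elementary properties of the functions in \eqref{eq:rate}.
For $1\le k\le p$,
\begin{equation}\label{eq:facts}
k\log p+\min\{k^2,p\log p\}\lesssim k^2\ell(k)
\le\min\{2k^2\log p,\ p\log p\}.
\end{equation}
These follow from $\min\{1,x\}\log2\le\log(1+x)\le x$, together with
$\ell(k)\le2\log p$ and, for $k\le p^{1/4}$, $\ell(k)\ge\frac12\log p$.
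Since $\ell(k)\ge\epsilon\log p$ for $k^2\le p^{1-\epsilon}$, we also
have
\begin{equation}\label{eq:facts2}
\phi(k)\asymp\min\{n,k^2\log p\}\quad\text{if }
\min\{k^2,n\}\le p^{1-\epsilon}.
\end{equation}
Put $k_0=\min\{p^{(1-\epsilon)/2},\sqrt n/\log p\}$. The lower bounds
require that
\begin{equation}\label{eq:sparse}
d\le k_0\qquad\text{or}\qquad s\le p^{1-\epsilon}\sqrt{\min\{n,p\}} .
\end{equation}

\begin{thm}\label{thm:main}
Let $\psi$ be given by \eqref{eq:rate}.
\begin{enumerate}
\item[(a)] The estimator of Section~\ref{sec:est} satisfies
\[
\sup_{\theta^*\in\Theta(s,d)}\E\norm{\hat\theta^n-\theta^*}_2^2\le C\psi,
\]
unless both $d>\sqrt n/\log p$ and $p^{1-\epsilon}<n<p\log^3p$. In that
case the bound holds with $C\psi\log p$.
\item[(b)] Under \eqref{eq:sparse}, every estimator $\check\theta$
satisfies
\[
\sup_{\theta^*\in\Theta(s,d)}\E\norm{\check\theta-\theta^*}_2^2\ge c\psi .
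\]
\end{enumerate}
\end{thm}

Evaluating the maximum in \eqref{eq:rate} gives the following minimax
rates. In the last three rows the degrees are unrestricted.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ll}
\hline
Regime & Minimax squared error\\
\hline
$d\le k_0$ & $(p+sd\log p)/n$\\
$\log p\le n\le p^{1-\epsilon}$, \ $s\le p^{1-\epsilon}\sqrt n$
 & $p/n+s\sqrt{\log p/n}$\\
$n\ge p\log^3p$, \ $s\le\sqrt{p\log p}$
 & $\big(p+s^2\log(1+p\log p/s^2)\big)/n$\\
$n\ge p\log^3p$, \ $\sqrt{p\log p}\le s\le p^{3/2-\epsilon}$
 & $s\sqrt{p\log p}/n$\\
\hline
\end{tabular}
\end{center}
In the last two rows, our estimator improves on the order $(p+s)\log p/n$
when $s\ll\sqrt{p\log p}$, and no estimator attains that order when
$s\gg\sqrt{p\log p}$.

\begin{proof}[Proof of (a)]
Fix a node $v$ of degree $k$, with the notation of
Section~\ref{sec:est}, and let
\[
\mathcal R_v=\E(\hat\theta^n_v-\theta^*_v)^2
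+\E\norm{\hat J^{(v)}-J}_2^2 .
\]
The total risk is at most $\sum_v\mathcal R_v$. We show that
\begin{equation}\label{eq:row}
n\mathcal R_v\lesssim
\begin{cases}
1&\text{if }k=0,\\
\min\{n,\ k^2\log p,\ p\log p\}&\text{if }k\ge1,\\
\phi(k)&\text{if }1\le k\le\sqrt n/\log p .
\end{cases}
\end{equation}

\emph{Edge parameters.} If $k=0$, Lemma~\ref{lem:pilot} shows that
$\hat J^{(v)}=0$ on $\mathcal E$ when $C_3$ is large, and that
$\mathcal E^c$ contributes $\mathcal O(1/n)$. If $k\ge1$, then
$\norm{\hat J^{(v)}-J}_2^2\lesssim\min\{1,Q+\lambda^2\}$ by
Lemma~\ref{lem:l1}. Its expectation is at most
$C\min\{1,k\lambda^2\}$, which is within \eqref{eq:row} by
\eqref{eq:facts}.

\emph{Choice of $q$.} Put $A_0=\emptyset$, and let
$M_q=\sum_{u\notin A_q}|J_u|$ be the mass missed by the first $q$
candidates. It is nonincreasing in $q$, and $M_{p-1}=0$. We claim that
\begin{equation}\label{eq:H}
|H_q-\theta^*_v|\le M_q+\sqrt{q+1}\,\Lambda\qquad(0\le q\le p-1),
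\end{equation}
where $\Lambda$ is a constant times the sum of $\tau$ and the largest
absolute value of $p+1$ noise terms. For $q\ge1$ this follows from
Lemma~\ref{lem:debias}, because $\kappa\le\tau$,
$\norm\omega_2\le\sqrt q$ and $P_3F=\theta^*_v+\sum_u(P_3X_u)J_u$. For
$q=0$, the identity $\mu_v=\E\tanh F$ gives
$|\artanh\mu_v-\theta^*_v|\le\norm J_1=M_0$, and
$|H_0-\artanh\mu_v|\le\cosh^2(w)|P_3X_v-\mu_v|$.

We have $\E\Lambda^4\lesssim\lambda^4$. For large $C_2$, the event
$\mathcal G=\{\Lambda\le C_2\lambda\}$ has probability at least
$1-2p^{-20}$. Outside $\mathcal G$, comparison with $H_{p-1}$ gives
$|H_{\hat q}-\theta^*_v|\le5\sqrt p\,\Lambda$. By the Cauchy--Schwarz
inequality, this contributes $\mathcal O(1/n)$ to the risk.

Let $q_*$ be the least $q$ with $M_q\le\rho_q$. On $\mathcal G$,
\eqref{eq:H} gives $|H_q-\theta^*_v|\le2\rho_q$ for every $q\ge q_*$.
Hence $\hat q\le q_*$ and $|H_{\hat q}-\theta^*_v|\le6\rho_{q_*}$.

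If $k=0$, then $q_*=0$, so $\hat q=0$ on $\mathcal G$. Since
$\E(H_0-\theta_v^*)^2\lesssim1/n$, the first case of \eqref{eq:row}
follows. Now let $k\ge1$. For $q\ge q_*$ we have $\rho_{q_*}\le\rho_q$,
and for $q<q_*$ we have
$M_q\ge M_{q_*-1}>\rho_{q_*-1}\ge\rho_{q_*}/\sqrt2$. Thus, for every
fixed $q$,
\begin{equation}\label{eq:oracle}
\E(\hat\theta^n_v-\theta^*_v)^2\lesssim
\min\{1,\ (q+1)\lambda^2+\E M_q^2\}.
\end{equation}

\emph{Missed mass.} By Lemma~\ref{lem:debias},
$|Y_u-J_u|\le C\kappa+|\xi_u|$ for noise terms $\xi_u$, which need not
be independent. Let $2k\le q\le p-1$, and let $\xi_*$ be the
$\lceil q/2\rceil$-th largest of the $|\xi_u|$. Since
$(q/2)e^{cn\xi_*^2}\le\sum_ue^{cn\xi_u^2}$, Jensen's inequality gives
$\E\xi_*^2\lesssim\log(4p/q)/n$.

The set $A_q$ contains at least $\lceil q/2\rceil$ nodes that are not
neighbors of $v$. One of them therefore has $|Y_u|\le C\kappa+\xi_*$,
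and so does every $u\notin A_q$. It follows that
$|J_u|\le2C\kappa+\xi_*+|\xi_u|$ for $u\notin A_q$. Summing over at most
$k$ neighbors and using Lemma~\ref{lem:pilot}, we obtain
\begin{equation}\label{eq:missed}
\E M_q^2\lesssim
k^2\Big(\frac{\log(4p/q)}n+\min\{\lambda^2,k^2\lambda^4\}\Big).
\end{equation}

The choices $q=\min\{2k,p-1\}$ and $q=p-1$ in \eqref{eq:oracle} prove
the second case of \eqref{eq:row}. By \eqref{eq:facts}, that case
implies the third when $k^2\ge p\log p$. When $k^2<p\log p$ and
$k\le\sqrt n/\log p$, take
\[
q=\min\big\{p-1,\ \max\{2k,\lceil k^2/\log p\rceil\}\big\}.
\]
Then $n(q+1)\lambda^2\lesssim k\log p+k^2\lesssim k^2\ell(k)$. If
$q=p-1$, then $M_q=0$. Otherwise \eqref{eq:missed} applies, with
$\log(4p/q)\le2\ell(k)$, $k^2\lambda^4\lesssim1/n$ and
$\ell(k)\ge\log2$. This completes the proof of \eqref{eq:row}.

\emph{Summation.} Outside the exceptional range, every degree
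$1\le k\le d$ satisfies $k\le\sqrt n/\log p$, or $n\le p^{1-\epsilon}$,
or $k^2\ge p\log p$. In each case \eqref{eq:row}, \eqref{eq:facts} and
\eqref{eq:facts2} give $n\mathcal R_v\lesssim\phi(k)$. Inside that
range they give $n\mathcal R_v\lesssim\phi(k)\log p$. The degrees sum to
at most $2s$, and (a) follows.
\end{proof}

\begin{proof}[Proof of (b)]
Assouad's lemma \cite{tsybakov}, applied to product distributions with
means $\pm c/\sqrt n$, gives the lower bound $cp/n$. For bounded $p$ we
have $\psi\lesssim p/n$, so we may assume that $p$ is large. We obtain
the second term of $\psi$ by hiding stars of degree $k$ in the graph.

\emph{Choice of $k$.} By \eqref{eq:facts2}, $\phi(k)/k\asymp k\log p$
for $k\le k_0$. By \eqref{eq:facts}, $\phi$ varies by at most a constant
factor on $k\ge\lfloor\sqrt{p\log p}\rfloor$. We can therefore choose an
integer $k\le\min\{d,\sqrt{p\log p}\}$ that attains the maximum in
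\eqref{eq:rate} up to a constant, in one of two ways.
\begin{enumerate}
\item[(A)] If $d\le k_0$, take $k=d$. Then $s/k\le p/2$.
\item[(B)] If $d>k_0$, take $k\ge k_0/2$. Then \eqref{eq:sparse} gives
$s/k\le2p^{1-\epsilon}\max\{p^{\epsilon/2},\log p\}\le p^{1-\epsilon/3}$.
\end{enumerate}
For a small constant $c_0>0$, define
\[
\gamma=\sqrt{c_0\phi(k)/n},\qquad\beta=\gamma/k,\qquad
h=\min\{w,1\}/2,\qquad m=\tanh h .
\]
We take $c_0$ small enough that $\gamma\le h/2\le1/4$. Note that
$n\beta^2\le c_0\ell(k)$.

\emph{The prior.} Call $\lfloor p/2\rfloor$ of the nodes hubs and the
others leaves. Form $N=\lceil s/(8k)\rceil$ disjoint groups, each of
$g=\lfloor\lfloor p/2\rfloor/N\rfloor$ hubs. Then $Nk\le s$,
$N\le p/4$ and $g\ge4$. In case (B) we also have $g\ge p^{\epsilon/4}$.

In each group select one hub $i$ and a set $T$ of $k$ leaves. The prior
is uniform over the selections in which every leaf belongs to at most
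$k$ of the sets. For each selected pair put $\theta_{ij}=\beta$ for
$j\in T$ and $\theta_i=-\gamma m$. Leaves have node parameter $h$, and
all remaining parameters are zero. Every such parameter lies in
$\Theta(s,d)$. The local field of a selected hub is
\[
F_T=\beta\sum_{j\in T}(X_j-m).
\]

Fix one group and condition on the selections in the others. At most $N$
leaves already belong to $k$ sets, so at least $p/4$ leaves are
available. The hub $i$ is uniform in its group, and $T$ is an
independent uniform $k$-subset of the available leaves. Let $\Prob_0$ be
the model with no selection in this group. Under $\Prob_0$ the hubs of
the group are uniform signs, independent of all other variables. The
likelihood ratio of one observation is therefore
$L_{i,T}=e^{X_iF_T}/\E_0\cosh F_T$.

\emph{Means under $\Prob_0$.} The other stars may overlap, so we must
control their effect on the leaves. Let $m_u=m$ for leaves and $m_u=0$
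for hubs, and put $\delta=\max_u|\E_0X_u-m_u|\le2$. Every local field
equals $\artanh m_u+G$, where $G$ is a sum of at most $k$ distinct terms
$\beta(X_{u'}-m_{u'})$. The interaction matrix has row sums at most
$\gamma$, so \eqref{eq:follmer} applies. For any such sum it gives
\[
|\E_0G|\le\gamma\delta,\qquad\E_0G^2\le\gamma^2\delta^2+8\beta\gamma .
\]
Since $|\tanh'|\le1$ and $|\tanh''|\le1$, we get
$\delta\le(\gamma+\gamma^2)\delta+4\beta\gamma$, and hence
$\delta\le8\beta\gamma$. The field $F_T$ is also a sum of this kind, and
$|F_T|\le1$. Thus
$|\E_0\sinh F_T|\le|\E_0F_T|+\E_0F_T^2\lesssim\beta\gamma$.

\emph{Second moment.} For two sets $T,T'$,
\[
\E_0[L_{i,T}L_{i,T'}]=1+
\frac{\Cov_0(\cosh F_T,\cosh F_{T'})+\E_0[\sinh F_T\sinh F_{T'}]}
{\E_0\cosh F_T\;\E_0\cosh F_{T'}} .
\]
The denominator is at least one. The discrete derivatives of
$\cosh F_T$ and $\sinh F_T$ are $\mathcal O(\beta)$ on $T$ and zero
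elsewhere. By \eqref{eq:follmer} and the bound on $\E_0\sinh F_T$,
\begin{equation}\label{eq:second}
\E_0[L_{i,T}L_{i,T'}]\le
1+C\beta^2\,\mathbf 1_T^{\top}\Gamma\mathbf 1_{T'}+C\beta^2\gamma^2 .
\end{equation}

Let $\bar L_i$ be the likelihood ratio of all $n$ observations, averaged
over $T$. Its second moment $V=\E_0\bar L_i^2$ does not depend on $i$.
It is the average of $(\E_0[L_{i,T}L_{i,T'}])^n$ over independent
$T,T'$. Given $T'$, the entries $z_j$ of $\Gamma\mathbf 1_{T'}$ lie in
$[0,2]$ and sum to at most $2k$. For $t\ge0$, convexity gives
$e^{tz_j}\le1+z_j(e^{2t}-1)/2$. The expectation of a convex function of
a sum drawn without replacement is at most its value for a sum drawn
with replacement \cite[Theorem 4]{hoeffding}. Hence
\[
\E_T\exp\Big(t\sum_{j\in T}z_j\Big)\le
\Big(1+\frac{4k}p(e^{2t}-1)\Big)^k .
\]
Writing $x=p\log p/k^2$ and using $n\beta^2\le c_0\log(1+x)$, we obtain
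\[
\log V\le\frac{4k^2}p\big((1+x)^{Cc_0}-1\big)+Cn\beta^2\gamma^2 .
\]
When $Cc_0\le1/2$ we have $(1+x)^{Cc_0}-1\le\min\{\sqrt x,Cc_0x\}$. In
case (A), it follows that
\[
\log V\lesssim k\sqrt{\log p/p}+c_0^2k^2\log^2p/n
\le p^{-\epsilon/2}\sqrt{\log p}+c_0^2 .
\]
In case (B), it follows that $\log V\lesssim c_0\log p$. For small $c_0$
and large $p$, both cases give $V\le\sqrt g$.

\emph{From testing to estimation.} Let $\check\imath$ be the hub in the
group with the smallest value of $\check\theta_i$. By two applications
of the Cauchy--Schwarz inequality, the probability that it is the
selected hub is
\[
\frac1g\sum_i\E_0[\bar L_i\mathbf 1\{\check\imath=i\}]
\le\frac1g\sum_i\sqrt{V\,\Prob_0(\check\imath=i)}
\le\sqrt{V/g}\le\frac34 .
\]
If it is not, the squared error on the node parameters of the group is
at least $(\gamma m)^2/2$. Summing over the groups, the Bayes risk is at
least $N\gamma^2m^2/8\gtrsim s\phi(k)/(kn)$.
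\end{proof}

The expected fraction of misidentified groups is at least $1/4$, so this
fraction is at least $1/8$ with probability at least $1/7$. The second
term of $\psi$ is therefore also a lower bound on rates stated in the
$\mathcal O_P$ sense.

Finally, we ask whether the surrogate parameter is easier to estimate.
Let $\mathcal P(s,d)$ be the set of all distributions on $\{-1,1\}^p$,
Ising or not, whose parameter \eqref{eq:sur} lies in $\Theta(s,d)$. This
is a natural class for the theorem of \cite{kx}, whose proof uses only
that the observations are binary and i.i.d.

\begin{thm}\label{thm:sur}
There is a polynomial-time estimator $\bar\theta^n$, depending only on
$w$, such that
\[
\sup_{\mathcal P(s,d)}\E\norm{\bar\theta^n-\bar\theta}_2^2\le
\frac Cn\Big(p+s\max_{1\le k\le d}\frac{\min\{n,k^2\log p\}}k\Big).
\]
If $s\le p$ and \eqref{eq:sparse} holds, every estimator has worst-case
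risk at least $c\psi$ over $\mathcal P(s,d)$. The two bounds then match
whenever $\min\{d^2,n\}\le p^{1-\epsilon}$.
\end{thm}

\begin{proof}
\emph{Upper bound.} We use a column-wise quadratic loss, as in
\cite{liuluo}. Fix a node $v$ of degree $k$. Put
$J=(\bar\theta_{uv})_{u\ne v}$ and $F(x)=\sum_uK_{uv}(x_u-\mu_u)$. Then
$F(0)=-\bar\theta_v$ and $\partial_uF=-J_u$ for $u\ne v$. Also
$|F|_1\le w+3$, because $K\preceq3I$. Every affine function $f$ of $X$
satisfies $\E[Ff]+\frac13\langle\nabla F,\nabla f\rangle=\partial_vf$.
Define
\[
\tilde F\in\arg\min_{|f|_1\le w+3}\;
\tfrac12P_1f^2+\tfrac16\norm{\nabla f}_2^2-\partial_vf
+\lambda\norm{\nabla f}_1 .
\]
Let $\Delta=F-\tilde F$ and
$Q=\E\Delta^2+\frac13\norm{\nabla\Delta}_2^2$, and keep only the
monomial deviations in $\zeta$. The population excess loss is $Q/2$, and
$\frac12|(P_1-\E)(\tilde F^2-F^2)|\le(w+3)\zeta|\Delta|_1$. So
\eqref{eq:basic} holds with $C_0=w+3$. Now
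$\norm{\nabla\Delta}_2^2\le3Q$ replaces Lemma~\ref{lem:l1}, and
$\nabla F$ has $k+1$ nonzero entries. The proof of Lemma~\ref{lem:pilot}
then gives $|\Delta|_1\lesssim\min\{1,(k+1)\tau\}$, with the same
properties of $\tau$ and $\mathcal E$.

Let $\tilde J=-(\partial_u\tilde F)_{u\ne v}$ and
$\chi(t)=t/(4/3-t^2)$, which is Lipschitz on $[-1,1]$. Estimate
$(\bar\theta_v,J)$ by $(-\tilde F(0),\tilde J)$ if
$\norm{\tilde J}_1>C_3\lambda$, and by $(\chi(P_1X_v),0)$ otherwise.
From $(KW)_{vv}=1$ we get $|K_{vv}-1/W_{vv}|\le3\norm J_1$, and hence
$|\bar\theta_v-\chi(\mu_v)|\le4\norm J_1$. When the second estimate is
used, $\norm J_1\le C_3\lambda+|\Delta|_1$. In either case the error is
at most
\[
C\min\{1,(k+1)\tau\}+C|P_1X_v-\mu_v| .
\]
If $k=0$, the first term is absent on $\mathcal E$. The risk at $v$ is
therefore $\mathcal O(1/n)$ for $k=0$, and
$\mathcal O(\min\{1,k^2\lambda^2\})$ for $k\ge1$. Averaging the two
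estimates of each edge and summing over $v$ proves the upper bound.

\emph{Lower bound.} Product distributions have
$\bar\theta_v=\chi(\mu_v)$ and no edges, so they again give $cp/n$. For
the second term, keep $k,\beta,\gamma,m,N,g$ from the proof of
Theorem~\ref{thm:main}(b), but require the sets $T$ to be disjoint.
Since $s\le p$, we have $Nk\le p/4$ for large $p$, so at least $p/4$
leaves are always available.

Start from independent hubs of mean $0$ and leaves of mean $m$. Put
$y_j=(X_j-m)/(1-m^2)$, so that $|y_j|\le2$ and $\E y_j^2\le4/3$. For
each selected pair $(i,T)$, multiply the probability mass function by
\[
L_{i,T}=1+\beta X_i\sum_{j\in T}y_j
+\tfrac34\beta^2\sum_{\{j,j'\}\subseteq T}y_jy_{j'},
\]
where the last sum is over unordered pairs of distinct leaves. This
factor has mean one and is at least $1-2\gamma-\frac32\gamma^2>0$. The
means do not change, and distinct stars are independent. On
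$\{i\}\cup T$,
\[
W=\begin{pmatrix}4/3&\beta\mathbf 1^\top\\
\beta\mathbf 1&\sigma I+\frac34\beta^2\mathbf 1\mathbf 1^\top
\end{pmatrix},\qquad
\sigma=\tfrac43-m^2-\tfrac34\beta^2\in[1,\tfrac43].
\]
The Schur complement of the first entry is $\sigma I$. Hence
$\bar\theta$ has no edges between leaves, and for $j\in T$,
\[
\bar\theta_{ij}=\frac{3\beta}{4\sigma},\qquad
\bar\theta_j=\frac m\sigma,\qquad
\bar\theta_i=-\frac{3\gamma m}{4\sigma}.
\]
Unselected hubs have parameter $0$, and unused leaves have parameter
$\chi(m)\le m$. Thus the distribution lies in $\mathcal P(s,d)$. By
orthogonality, $\E_0[L_{i,T}L_{i,T'}]\le1+2\beta^2|T\cap T'|$, which is
\eqref{eq:second} with $\Gamma=I$. The rest of the earlier proof
applies, with separation at least $9\gamma m/16$ in place of $\gamma m$.
The last claim of the theorem follows from \eqref{eq:facts2}.
\end{proof}

For example, let $s=p$ and $n\ge p\log p$, with unrestricted degrees.
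Every estimator of $\bar\theta$ then has worst-case squared error of
order at least $p^{3/2}\sqrt{\log p}/n$, whereas the rate in \cite{kx}
is $p\log p/n$. The constant in that rate, which depends on the modulus
of strong convexity, therefore cannot be uniform over this class.

\section{Conclusion}

We have given a polynomial-time estimator of all parameters of a sparse
Ising model, together with matching lower bounds. It converges to the
true parameter at any temperature and adapts to the number of edges and
to the degrees. When the degrees are large, the error is governed by the
node parameters, and a node of degree $k$ costs $\phi(k)/n$.

Three cases are not settled here. When $p^{1-\epsilon}<n<p\log^3p$ and
$d>\sqrt n/\log p$, our bounds differ by up to a factor $\log p$. The
lower bound with sharp logarithms requires \eqref{eq:sparse}. For the
surrogate parameter, matching bounds also require $s\le p$ and
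$\min\{d^2,n\}\le p^{1-\epsilon}$. We have not optimized the dependence
of the constants on $w$.

{\small
\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem{athey} S.~Athey, G.~Imbens and S.~Wager. Approximate residual
balancing: debiased inference of average treatment effects in high
dimensions. \emph{J. R. Stat. Soc. B}, 80, 2018.

\bibitem{banerjee} O.~Banerjee, L.~El Ghaoui and A.~d'Aspremont. Model
selection through sparse maximum likelihood estimation for multivariate
Gaussian or binary data. \emph{J. Mach. Learn. Res.}, 9, 2008.

\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{caiguo} T.~T.~Cai and Z.~Guo. Confidence intervals for
high-dimensional linear regression: minimax rates and adaptivity.
\emph{Ann. Statist.}, 45, 2017.

\bibitem{chatterjee} S.~Chatterjee. Estimation in spin glasses: a first
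step. \emph{Ann. Statist.}, 35, 2007.

\bibitem{cct} O.~Collier, L.~Comminges and A.~B.~Tsybakov. Minimax
estimation of linear and quadratic functionals on sparsity classes.
\emph{Ann. Statist.}, 45, 2017.

\bibitem{cctv} O.~Collier, L.~Comminges, A.~B.~Tsybakov and N.~Verzelen.
Optimal adaptive estimation of linear functionals under sparsity.
\emph{Ann. Statist.}, 46, 2018.

\bibitem{dagan} Y.~Dagan, C.~Daskalakis, N.~Dikkala and A.~V.~Kandiros.
Learning Ising models from one or multiple samples. \emph{STOC}, 2021.

\bibitem{dky} C.~Daskalakis, V.~Kandiros and R.~Yao. Estimating Ising
models in total variation distance. arXiv:2511.21008, 2025.

\bibitem{follmer} H.~F\"ollmer. A covariance estimate for Gibbs
measures. \emph{J. Funct. Anal.}, 46, 1982.

\bibitem{guo} Z.~Guo, P.~Rakshit, D.~S.~Herman and J.~Chen. Inference
for the case probability in high-dimensional logistic regression.
\emph{J. Mach. Learn. Res.}, 22, 2021.

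\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of
bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.

\bibitem{jm} A.~Javanmard and A.~Montanari. Confidence intervals and
hypothesis testing for high-dimensional regression.
\emph{J. Mach. Learn. Res.}, 15, 2014.

\bibitem{klivans} A.~Klivans and R.~Meka. Learning graphical models
using multiplicative weights. \emph{FOCS}, 2017.

\bibitem{kx} M.~Kolar and E.~P.~Xing. Improved estimation of
high-dimensional Ising models. arXiv preprint, November 2008.

\bibitem{lepski} O.~V.~Lepski. On a problem of adaptive estimation in
Gaussian white noise. \emph{Theory Probab. Appl.}, 35, 1990.

\bibitem{liuluo} W.~Liu and X.~Luo. Fast and adaptive sparse precision
matrix estimation in high dimensions. \emph{J. Multivariate Anal.}, 135,
2015.

\bibitem{negahban} S.~Negahban, P.~Ravikumar, M.~J.~Wainwright and
B.~Yu. A unified framework for high-dimensional analysis of
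$M$-estimators with decomposable regularizers. \emph{Statist. Sci.}, 27,
2012.

\bibitem{ravikumar} P.~Ravikumar, M.~J.~Wainwright and J.~Lafferty.
High-dimensional Ising model selection using $\ell_1$-regularized
logistic regression. \emph{Ann. Statist.}, 38, 2010.

\bibitem{rothman} A.~Rothman, P.~Bickel, E.~Levina and J.~Zhu. Sparse
permutation invariant covariance estimation. \emph{Electron. J. Stat.},
2, 2008.

\bibitem{tsybakov} A.~B.~Tsybakov. \emph{Introduction to Nonparametric
Estimation}. Springer, 2009.

\bibitem{vuffray} M.~Vuffray, S.~Misra, A.~Lokhov and M.~Chertkov.
Interaction screening: efficient and sample-optimal learning of Ising
models. \emph{NIPS}, 2016.

\bibitem{wj} M.~J.~Wainwright and M.~I.~Jordan. Log-determinant
relaxation for approximate inference in discrete Markov random fields.
\emph{IEEE Trans. Signal Process.}, 54, 2006.

\bibitem{wu} S.~Wu, S.~Sanghavi and A.~Dimakis. Sparse logistic
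regression learns all discrete pairwise graphical models.
\emph{NeurIPS}, 2019.

\end{thebibliography}
}

\end{document}
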